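\documentclass[onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Hirche--Reeb Bound\\on Quantum Information Combining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding two independent bits increases their entropy, and bounds on information combining quantify this increase in the presence of side information. For uniform bits with finite-dimensional quantum side information, Hirche and Reeb proved a lower bound in the spirit of Mrs.\ Gerber's Lemma. Their proof combines the Fawzi--Renner recovery theorem, channel duality and a new estimate on the concavity of the von Neumann entropy.

We give a short proof that needs none of these. For independent pairs $X_1B_1$ and $X_2B_2$, each consisting of an arbitrarily distributed bit and a finite-dimensional quantum system, we show that
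\[
H(X_1+X_2|B_1B_2)\ \ge\ H_1+4\,h^{-1}(1-H_1)\,h^{-1}(H_2),
\]
where $H_j=H(X_j|B_j)$ is measured in bits and $h$ is the binary entropy. This inequality implies the full Hirche--Reeb bound. Its proof has two ingredients: (1) data processing, which allows us to measure one of the two quantum systems; (2) operator monotonicity of the logarithm, which controls the other.

For two identical pairs of conditional entropy $H$ we also recover the refined bounds of Hirche and Reeb, and we show that the entropy increases by at least $\min\{H,1-H\}/11$. This removes a logarithmic loss from their estimate.
\end{abstract}

\section{Introduction}

A basic question of information theory is how uncertain the sum of two independent random variables is, given side information about each summand. For bits with classical side information, the optimal lower bound is Mrs.\ Gerber's Lemma of Wyner and Ziv~\cite{WZ73}. Addition modulo two is also the elementary step of Polar coding~\cite{A09}, so such bounds control how quickly channels polarize~\cite{GX15}. Polar codes for classical-quantum channels~\cite{WG13} raise the same question with quantum side information.

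The classical proof fixes the values of the side information and then averages over them. A quantum system has no values that could be fixed, and the classical inequality is in fact false in the quantum setting~\cite{HR18}. Nevertheless, Hirche and Reeb~\cite[Theorem VI.1]{HR18} proved an explicit, dimension-independent lower bound on $H(X_1+X_2|B_1B_2)$ in terms of $H_1=H(X_1|B_1)$ and $H_2=H(X_2|B_2)$, for independent pairs with uniform bits.

In this work we derive their theorem from a simpler and stronger inequality, Theorem~\ref{thm:main}. The starting point is that the gap $H(X_1+X_2|B_1B_2)-H(X_1|B_1)$ cannot grow when $B_1$ is measured. After the measurement we can condition on the outcome as in the classical proof. What remains is a statement about the single quantum system $B_2$, which follows by differentiating once. Section~\ref{sec:single} proves two lemmas on a single bit. Section~\ref{sec:sum} combines them and deduces the Hirche--Reeb bound, and Section~\ref{sec:iid} treats identical states.

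\subsection{Earlier work}

The proof in~\cite{HR18} writes the gap as a conditional mutual information and bounds it by the theorem of Fawzi and Renner~\cite{FR15}. It eliminates the recovery map through the triangle inequality for the Bures angle, and converts fidelities into entropies through a new concavity bound. This gives two of the four terms in their result. The other two come from the duality theory of classical-quantum channels~\cite{R18}. We know of no other proof of this result. Hirche, Guan and Tomamichel~\cite{HGT23} later obtained an exact formula for the sandwiched R\'enyi entropy of order two, but this does not cover the von Neumann entropy.

We keep the chain rule identity from which~\cite{HR18} starts. Our two lemmas are also known in substance. The first is due to Fuchs and Caves~\cite{FC95}, Fuchs and van de Graaf~\cite{FG99}, and Roga, Fannes and \.Zyczkowski~\cite{RFZ10}. The second follows from work of Audenaert~\cite{Aud14} and Helstrom~\cite{Hel76}. We prove both in full, and Remark~\ref{rem:credit} gives precise attributions. Our contribution is the reduction of the combining problem to these two facts, together with the resulting bounds.

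\section{Preliminaries}\label{sec:pre}

All quantum systems are finite-dimensional, logarithms are to base two, and bits are added modulo two. We write $H(\rho)=-\tr\rho\log\rho$ and $H(A|B)=H(AB)-H(B)$. The binary entropy is denoted by $h$, and $h^{-1}:[0,1]\to[0,1/2]$ is its increasing inverse.

We rely on two textbook theorems.
\begin{itemize}
\item \emph{Data processing}, a form of strong subadditivity~\cite{LR73,NC00}: applying a quantum channel to $B$, such as a measurement or a partial trace, does not decrease $H(A|B)$.
\item \emph{Operator monotonicity of the logarithm}~\cite[Chapter V]{Bha97}: if $0<P\le Q$, then $\log P\le\log Q$.
\end{itemize}
We also use the standard scalar inequalities\footnote{The first is concavity of the logarithm. For the second, let $d(t)=\sqrt{1-t^2}-h(\frac{1-t}2)$ on $[0,1]$. Then $d(0)=d'(0)=d(1)=0$, and $d''(t)=\frac1{(1-t^2)\ln2}-(1-t^2)^{-3/2}$ changes sign once, from positive to negative. So $d$ is nonnegative on its convex part, and hence also on its concave part.}
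\begin{equation}\label{eq:scalar}
\log(1+c)\ge c,\qquad h(p)\le2\sqrt{p(1-p)}\qquad(c,p\in[0,1]).
\end{equation}

A \emph{pair} $XB$ is a classical-quantum state $\sum_{x\in\{0,1\}}p_x|x\rangle\langle x|\otimes\sigma_x$. We call it \emph{regular} if $p_0=p_1=1/2$ and the states $\sigma_0,\sigma_1$ are positive definite. The fidelity and trace distance of a regular pair are
\[
F=\tr\big(\sigma_0^{1/2}\sigma_1\sigma_0^{1/2}\big)^{1/2},\qquad T=\tfrac12\|\sigma_0-\sigma_1\|_1 .
\]

Our theorems are inequalities between continuous functions of $H_1$, $H_2$ and $H(X_1+X_2|B_1B_2)$, so \emph{it suffices to prove them for regular pairs}. Indeed, let $U_1,U_2$ be fresh uniform bits, and replace $X_j$ by $X_j+U_j$ and $B_j$ by $B_jU_j$. This standard symmetrization makes both bits uniform and changes none of the three entropies. An arbitrarily small admixture of the maximally mixed state then makes the conditional states positive definite. Both steps keep identical pairs identical.

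\section{Bounds on the conditional entropy of a single bit}\label{sec:single}

The first lemma says that a suitable measurement retains part of the information that $B$ holds about $X$.

\begin{lem}[Measuring the side information]\label{lem:F}
Let $XB$ be a regular pair with fidelity $F$. There is a measurement of $B$ whose outcome $Y$ satisfies
\begin{equation}\label{eq:F}
1-H(X|Y)\ \ge\ 1-F\ \ge\ 2h^{-1}\big(1-H(X|B)\big).
\end{equation}
\end{lem}

\begin{proof}
The positive operator $M=\sigma_0^{-1/2}(\sigma_0^{1/2}\sigma_1\sigma_0^{1/2})^{1/2}\sigma_0^{-1/2}$ satisfies $M\sigma_0M=\sigma_1$ and $\tr M\sigma_0=F$. Measure $B$ in an eigenbasis $\{|y\rangle\}$ of $M$, with eigenvalues $m_y$. The probabilities $P_x(y)=\langle y|\sigma_x|y\rangle$ obey $P_1(y)=m_y^2P_0(y)$. Applying (\ref{eq:scalar}) to the distribution of $X$ given each outcome, we get
\[
H(X|Y)\le\sum_y\sqrt{P_0(y)P_1(y)}=\sum_ym_yP_0(y)=F .
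\]
Next, let $|\psi_0\rangle_{BR}$ purify $\sigma_0$. Then $|\psi_1\rangle=(M\otimes I)|\psi_0\rangle$ purifies $\sigma_1$, and $\langle\psi_0|\psi_1\rangle=F$. The equal mixture of these two pure states has eigenvalues $(1\pm F)/2$. Data processing therefore gives $1-H(X|B)\le1-H(X|BR)=h(\frac{1-F}2)$, which is the second inequality.
\end{proof}

The second lemma says that adding $X$ to another bit shrinks that bit's distance from maximal entropy by a factor $T$, even for an observer who holds $B$.

\begin{lem}[Adding an independent bit]\label{lem:T}
Let $XB$ be a regular pair with trace distance $T$, and let $Z$ be any bit independent of $XB$. Then
\begin{equation}\label{eq:T}
1-H(Z+X|B)\le T\,\big(1-H(Z)\big)\qquad\text{and}\qquad1-T\ge2h^{-1}\big(H(X|B)\big).
\end{equation}
\end{lem}

\begin{proof}
Flipping $Z$ if necessary, let $\Pr[Z=0]=\frac{1+t}2$ with $t\in[0,1]$. Put $\tau_t=\frac{1+t}2\sigma_0+\frac{1-t}2\sigma_1$ and $\delta=\frac12(\sigma_0-\sigma_1)$, so that $\tr\delta=0$ and $\|\delta\|_1=T$. The bit $Z+X$ is uniform, and given its value the state of $B$ is $\tau_t$ or $\tau_{-t}$. Hence
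\[
1-H(Z+X|B)=H(\tau_0)-\tfrac12H(\tau_t)-\tfrac12H(\tau_{-t})=:J(t).
\]
For $t<1$, comparing coefficients shows that $\tau_{\pm t}\le\frac{1+t}{1-t}\,\tau_{\mp t}$. By operator monotonicity, $\|\log\tau_t-\log\tau_{-t}\|_\infty\le\log\frac{1+t}{1-t}$. Thus
\[
J'(t)=\tfrac12\tr\big[\delta\,(\log\tau_t-\log\tau_{-t})\big]\le\frac T2\log\frac{1+t}{1-t}=T\,\frac{d}{dt}\Big[1-h\Big(\frac{1-t}2\Big)\Big].
\]
Integrating from $0$, where $J$ and the last bracket both vanish, proves the first inequality.

For the second, guess $X=0$ on the positive eigenspace of $\delta$ and $X=1$ on its complement. The guess $\hat X$ is wrong with probability $\frac{1-T}2$, so $H(X|B)\le H(X|\hat X)\le H(X+\hat X)=h(\frac{1-T}2)$.
\end{proof}

\begin{remark}[Origin of the lemmas]\label{rem:credit}
The operator $M$ and its measurement are from~\cite{FC95}, and the bound $H(X|Y)\le F$ is from~\cite{FG99}. The two purifications are those of Uhlmann's theorem~\cite{Uhl76}. The second inequality in (\ref{eq:F}) is from~\cite{RFZ10} and is also used in~\cite{HR18}. The first inequality in (\ref{eq:T}) is an integrated form of~\cite[Theorem 8]{Aud14}, which is proved there with the Fr\'echet derivative of the logarithm. It also follows from the contraction bounds of~\cite{HT24}. The second is Fano's inequality for Helstrom's measurement~\cite{Hel76}.
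\end{remark}

\section{Lower bound on the entropy of the sum}\label{sec:sum}

We can now prove the main inequality.

\begin{thm}[Information combining with quantum side information]\label{thm:main}
Let $X_1B_1$ and $X_2B_2$ be independent pairs, with $H_j=H(X_j|B_j)$. Then
\begin{equation}\label{eq:main}
H(X_1+X_2|B_1B_2)\ \ge\ H_1+4\,h^{-1}(1-H_1)\,h^{-1}(H_2),
\end{equation}
and the same holds with $H_1$ and $H_2$ exchanged.
\end{thm}

\begin{proof}
We may assume that both pairs are regular. Let $F_1$ be the fidelity of the first and $T_2$ the trace distance of the second. By independence, $H(X_1+X_2,X_2|B_1B_2)=H(X_1|B_1)+H(X_2|B_2)$, so the chain rule gives
\begin{equation}\label{eq:chain}
H(X_1+X_2|B_1B_2)-H(X_1|B_1)=H(X_2|B_2)-H(X_2|X_1+X_2,B_1B_2).
\end{equation}
Measure $B_1$ as in Lemma~\ref{lem:F}, with outcome $Y$. The identity (\ref{eq:chain}) also holds with $Y$ in place of $B_1$, and by data processing this replacement does not increase its right-hand side. Therefore
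\begin{align}
H(X_1+X_2|B_1B_2)-H_1&\ge H(X_1+X_2|YB_2)-H(X_1|Y)\nonumber\\
&\ge\big(1-H(X_1|Y)\big)(1-T_2)\nonumber\\
&\ge(1-F_1)(1-T_2)\label{eq:FT}\\
&\ge4\,h^{-1}(1-H_1)\,h^{-1}(H_2).\nonumber
\end{align}
For the second line, note that given $Y=y$ the bit $X_1$ is still independent of $X_2B_2$. Applying Lemma~\ref{lem:T} for each $y$ and averaging gives $1-H(X_1+X_2|YB_2)\le T_2(1-H(X_1|Y))$, as required. The last two lines use (\ref{eq:F}) and the second inequality in (\ref{eq:T}). The exchanged statement follows by symmetry.
\end{proof}

To state the theorem of Hirche and Reeb in bits, define for $f,g,x,y\in[0,1]$
\[
\Psi(f,g)=-2\log\cos\Big[\tfrac12\arccos(fg)-\tfrac12\arccos g\Big],\qquad G(x,y)=\Psi\big(1-2h^{-1}(x),\,2^y-1\big).
\]

\begin{cor}[{Hirche--Reeb bound, \cite[Theorem VI.1]{HR18}}]\label{cor:HR}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:HR}
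\begin{split}
H(X_1+X_2|B_1B_2)\ge\max\big\{&H_1+G(1-H_1,H_2),\ \ H_2+G(1-H_2,H_1),\\
&H_2+G(H_1,1-H_2),\ \ H_1+G(H_2,1-H_1)\big\}.
\end{split}
\end{equation}
\end{cor}

\begin{proof}
It suffices to show that $G(x,y)\le4h^{-1}(x)h^{-1}(y)$. Then (\ref{eq:main}) dominates the first and fourth terms, and its exchanged version dominates the other two.

Let $c=\cos[\arccos(fg)-\arccos g]\in[0,1]$. The half-angle formula and (\ref{eq:scalar}) give
\begin{equation}\label{eq:Psi}
\Psi(f,g)=1-\log(1+c)\le1-c,\qquad\text{where}\quad c=fg^2+\sqrt{(1-g^2)(1-f^2g^2)} .
\end{equation}
As a function of $f$, the quantity $c$ is concave, equals $\sqrt{1-g^2}$ at $f=0$, and equals $1$ at $f=1$. Hence
\[
\Psi(f,g)\le(1-f)\big(1-\sqrt{1-g^2}\big).
\]
Now take $f=1-2h^{-1}(x)$ and $g=2^y-1$, and put $q=h^{-1}(y)$. By (\ref{eq:scalar}) we have $g\le\log(1+g)=h(q)\le2\sqrt{q(1-q)}$. So $1-\sqrt{1-g^2}\le2q$, and the claim follows.
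\end{proof}

\begin{remark}[Why duality is not needed]
In~\cite{HR18}, channel duality serves to exchange the two arguments of $G$. The product $4h^{-1}(x)h^{-1}(y)$ is already symmetric, so one inequality covers both orders. The bound (\ref{eq:HR}) is stated in~\cite{HR18} for uniform bits only. Its extension to arbitrary bits comes from the symmetrization in Section~\ref{sec:pre} and is not special to our proof.
\end{remark}

\section{The case of identical states}\label{sec:iid}

For two copies of the same pair, which is the situation in Polar coding, Hirche and Reeb prove two further bounds~\cite[Theorem VI.3]{HR18}. The first is (\ref{eq:iid}) below. The second states, in nats, that the entropy increases by at least $0.083\,\mu/(1-\ln\mu)$, where $\mu=\min\{H,\ln2-H\}$. Since $1/11>0.083$ and $1-\ln\mu>1$, it follows from the linear bound (\ref{eq:linear}). Neither bound is needed for Corollary~\ref{cor:HR}.

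\begin{thm}[Identical and independent states]\label{thm:iid}
Let $X_1B_1$ and $X_2B_2$ be independent copies of a pair with conditional entropy $H$. Put $m=\min\{H,1-H\}$ and $\Delta=H(X_1+X_2|B_1B_2)-H$. Then
\begin{align}
\Delta&\ge\Psi(f,f)\qquad\text{with }f=1-2h^{-1}(m),\label{eq:iid}\\
\Delta&\ge m/11.\label{eq:linear}
\end{align}
\end{thm}

\begin{proof}
Since $h(1/10)<1/2$, we have $h^{-1}(1-m)\ge1/10$. Theorem~\ref{thm:main} thus gives $\Delta\ge\frac25h^{-1}(m)=\frac{1-f}5$. On the other hand, by (\ref{eq:Psi}),
\[
\Psi(f,f)\le1-f^3-(1-f^2)\sqrt{1+f^2}=\frac{(1-f)f^2}{1+f+f^2+(1+f)\sqrt{1+f^2}}\le\frac{1-f}5,
\]
because the denominator is at least $5f^2$. This proves (\ref{eq:iid}).

For (\ref{eq:linear}), we may assume that the pair is regular, with fidelity $F$ and trace distance $T$. We apply the two lemmas to the two pairs produced by the addition, both of which are regular.
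\begin{itemize}
\item Given $X_2=x$, the system $(X_1+X_2,B_1B_2)$ is in the state $\frac12\sum_u|u\rangle\langle u|\otimes\sigma_{u+x}\otimes\sigma_x$. The fidelity is symmetric, additive over blocks and multiplicative over tensor products, so these two states have fidelity $F^2$ (as observed in~\cite{WG13}). By (\ref{eq:chain}), data processing and Lemma~\ref{lem:F},
\[
H-\Delta=H(X_2|X_1+X_2,B_1B_2)\le F^2 .
\]
\item The two states of $B_1B_2$ given $X_1+X_2$ differ by $\frac12(\sigma_0-\sigma_1)^{\otimes2}$, so their trace distance is $T^2$. By Lemma~\ref{lem:T} with constant $Z$,
\[
1-H-\Delta=1-H(X_1+X_2|B_1B_2)\le T^2 .
\]
\end{itemize}
We also have the Fuchs--van de Graaf inequality $F^2+T^2\le1$~\cite{FG99}. Indeed, the purifications in the proof of Lemma~\ref{lem:F} have trace distance $\sqrt{1-F^2}$, and a partial trace does not increase it. Finally, $\Delta\ge(1-F)(1-T)$ by (\ref{eq:FT}).

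If $H\le1/2$, then $1-F\ge1/5$ by (\ref{eq:F}), and so
\[
H-\Delta\le F^2\le1-T^2\le2(1-T)\le10\Delta .
\]
If $H\ge1/2$, then $1-T\ge1/5$ by (\ref{eq:T}), and so
\[
1-H-\Delta\le T^2\le1-F^2\le2(1-F)\le10\Delta .
\]
In both cases $m\le11\Delta$.
\end{proof}

\begin{remark}[Speed of polarization]
Erasure channels have $\Delta=H(1-H)$, so (\ref{eq:linear}) is optimal up to its constant. A linear bound of this kind is the input to the classical proof that a blocklength polynomial in the gap to capacity suffices~\cite[Lemma 6]{GX15}. In the quantum case, \cite{HR18} had such a bound only under a conjecture, and the factor $1/(1-\ln\mu)$ is the reason why the unconditional blocklength obtained there is subexponential rather than polynomial. We do not carry out the coding analysis here.
\end{remark}

\section{Conclusion and open questions}

We have shown that the Hirche--Reeb bound follows from data processing and operator monotonicity of the logarithm, once one of the two quantum systems has been measured. The same argument gives an entropy increase of the optimal order for identical states.

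Our bounds are not tight. At $H_1=H_2=1/2$, Theorem~\ref{thm:main} guarantees an increase of about $0.048$ bits and (\ref{eq:iid}) about $0.021$ bits, while the optimal value conjectured in~\cite{HR18} is about $0.21$ bits. We do not prove that conjecture. Its extremal cases include pure states, for which measuring $B_1$ loses information, so a proof will presumably have to keep both systems quantum. It would also be interesting to know whether the present argument extends to groups larger than $\mathbb Z_2$.

\end{document}
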